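# Chromatic k-means: a logarithmic approximation in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chromatic k-means the data are divided into color classes, and no cluster may contain two points of one class. This is k-means with disjoint cannot-link sets. The known algorithms with good guarantees take time exponential in $k$. We give a randomized polynomial-time algorithm that uses $k$ centers, violates no constraint, and has expected cost $O(\log \Delta)$ times the optimum, where $\Delta\ge 2$ bounds the size of a class. In particular, the ratio is always $O(\log k)$, the order of the guarantee that `k-means++` has without constraints. The result holds in every metric space. It follows from a theorem on rounding fractional sets of centers under squared transport costs.

## 1. Introduction

The k-means problem asks for centers $c_1,\dots,c_k$ and a labeling $\mathrm{lab}:\mathcal X\to\{1,\dots,k\}$ of a dataset $\mathcal X$ that minimize
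$$\sum_{x\in\mathcal X} d\big(x,c_{\mathrm{lab}(x)}\big)^2. \tag{1}$$
With no restriction on the labeling, each point takes its nearest center, and the `k-means++` seeding of Arthur and Vassilvitskii [3] is an $O(\log k)$ approximation.

Side information often says that certain points must receive different labels. Wagstaff et al. [18] add such *cannot-link* constraints to Lloyd's algorithm, without a guarantee. For arbitrary constraints, even feasibility is graph coloring. The obstacle disappears when the constraints form disjoint cliques, as they do for the faces in one photograph. Ding and Xu [8] call this case *chromatic k-means*.

Ding and Xu obtain an $O(k^2)$ approximation by searching through $k^k$ tuples of centers. They also give a Euclidean approximation scheme with running time exponential in $k$ [8, 9], which Bhattacharya et al. [5] accelerate. Bandyapadhyay et al. [4] obtain ratio $9+\varepsilon$ in general metrics, again in time exponential in $k$. In polynomial time, Guo et al. [11] obtain ratio 2 for the k-center objective. Hajiaghayi et al. [12] obtain a constant for k-median when the points of each class coincide. These results leave open whether chromatic k-means has even a polylogarithmic approximation in polynomial time when $k$ is part of the input. We show that it has a logarithmic one.

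Tree embeddings [10] are the usual route to a logarithmic ratio, but they control expected distances and not their squares. We instead embed the shortest-path metric generated by the squared distances. A unit of mass can travel along such a path by displacing one point at each stop. This creates congestion, since $j$ units sharing a path cost $j^2$ times its length. The main work is to make all the traffic have mean zero, so that its cost is a variance and grows only linearly.

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 proves the approximation bound, and Section 5 says what remains open.

## 2. Preliminaries

The data lie in a metric space with distance $d$, for example Euclidean space of any dimension. Centers may be placed anywhere and may coincide. Balls $B(x,s)$ are closed. Measures are nonnegative and finitely supported, $|\mu|$ is total mass, and multisets are identified with integer measures. We write $x^\pm=\max(\pm x,0)$, and $\lesssim$ hides an absolute constant.

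**Definition 2.1 (Chromatic k-means).** The dataset is partitioned into classes $S_1,\dots,S_T$, each of size at most $k$. The value $\mathrm{OPT}$ is the infimum of (1) over all centers and all labelings that are injective on every class. Throughout, $\Delta\ge2$ is an integer with $|S_t|\le\Delta$ for all $t$.

**Definition 2.2 (Transport cost).** For $|\mu|\le|\nu|$, let
$$W(\mu\to\nu)^2=\min_\pi\sum_{u,v}\pi(u,v)\,d(u,v)^2,$$
where $\pi\ge0$ has first marginal $\mu$ and second marginal at most $\nu$.

Restricting a plan shows that $W$ is nondecreasing in $\mu$. Composing plans and applying Minkowski's inequality gives $W(\mu\to\nu)\le W(\mu\to\mu')+W(\mu'\to\nu)$. For integer measures, some optimal plan is a matching. Hence the best chromatic labeling for a multiset $Y$ of $k$ centers costs $\sum_tW(S_t\to Y)^2$.

**Definition 2.3 (Net).** Let $h\ge0$ be a function on a finite metric space. An $(h,K)$-net is built by scanning the points in nondecreasing order of $h$, and keeping $x$ if no point already kept is within distance $Kh(x)$.

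Every point $x$ is within $Kh(x)$ of the net. Distinct net points $x,x'$ are more than $K\max(h(x),h(x'))$ apart.

**Definition 2.4 (Flow and resistance).** A flow on a graph *carries $\mu$ to $\nu$* if its net inflow at each vertex $v$ is $\nu(v)-\mu(v)$. Given edge resistances $\ell_e$, the energy of a flow $f$ is $\sum_e\ell_ef_e^2$. The effective resistance $R(u,v)$ is the least energy of a unit flow from $u$ to $v$. The minimizer is the *electrical flow*.

We use four standard facts [14].

- $R$ satisfies the triangle inequality.
- $R$ does not increase when edges are added or resistances are lowered.
- A unit electrical flow has $|f_e|\le1$ on every edge.
- In a connected graph with unit resistances, adding an edge $uv$ multiplies the number of spanning trees by $1+R(u,v)$.

## 3. Chromatic K-means Algorithm

The algorithm solves a linear program and rounds its solution along a random hierarchy. Put $\rho_i=64^i$.

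> **Algorithm 1: Chromatic k-means**
>
> 1. Find a measure $y^*$ of mass $k$ on the data locations that minimizes $\sum_tW(S_t\to y^*)^2$.
> 2. Let $q(z)$ be the least radius with $y^*(B(z,q(z)))\ge\frac12$. Let $V$, the set of *sites*, be a $(q,2)$-net of the data locations. Move the mass of each location $z$ to its nearest site $\sigma(z)$, and call the result $y$. If $|V|=1$, put $Y=y$ and go to step 7.
> 3. Let $r_v$ be the distance from $v\in V$ to the nearest other site. Let $A$, the set of *relays*, be an $(r,100)$-net of $V$. Let $a(v)$ be the relay nearest to $v$.
> 4. Let $D$ be the shortest-path metric of the complete graph on $A$ with edge lengths $d^2$. Choose $i_0$ and $I$ with $\rho_{i_0}<\min_v r_v^2$ and $\rho_I\ge\max_{u,v\in V}d(u,v)^2$. Draw partitions $\mathcal Q_i$ of $A$, for $i_0\le i\le I$, by Algorithm 2.
> 5. Define partitions $\mathcal P_i$ of $V$. A site with $r_v^2>\rho_i$ is a singleton. The other sites are grouped according to the part of $\mathcal Q_i$ containing $a(v)$.
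> 6. Round $y$ to an integer measure $Y$ by Algorithm 3.
> 7. Return the centers $Y$ and a minimum-cost matching of each class into $Y$.

Step 1 is a linear program. Step 2 is the filtering of Lin and Vitter [13], in the form used by Charikar et al. [7]. The whole ball $B(v,q(v))$ moves to the site $v$, so
$$y(v)\ge\tfrac12\qquad(v\in V). \tag{2}$$

The hierarchy uses the random partition of Calinescu, Karloff and Rabani [6], with the following guarantee of Mendel and Naor [15]. For a finite metric space and $\rho>0$, one can sample in polynomial time a partition into parts of diameter at most $\rho$ such that, for every point $a$ and $0<s\le\rho/8$,
$$\Pr\big[B(a,s)\text{ lies in one part}\big]\ge\left(\frac{|B(a,\rho/8)|}{|B(a,\rho)|}\right)^{16s/\rho}. \tag{3}$$
We apply it only at scales where balls are small, in the spirit of the local embeddings of Abraham, Bartal and Neiman [1].

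> **Algorithm 2: Local hierarchy** (all distances are in $D$)
>
> 1. Put $\mathcal Q_I=\{A\}$. If $|A|=1$, use this partition at every level and stop.
> 2. Let $M=\min(\Delta,|A|)$, and let $h(a)$ be the least radius with $|B(a,h(a))|\ge M$. Draw $\beta$ uniformly from $[1,2]$. Let $\tau(a)$ be the largest $i$ with $\beta\rho_i<h(a)$.
> 3. For each $i$, draw a partition $\Pi_i$ satisfying (3) with $\rho=\rho_i$.
> 4. For $i\le\tau(a)$, the part of $a$ in $\mathcal Q_i$ consists of those $a'$ with $\tau(a')=\tau(a)$ that are not separated from $a$ by any $\Pi_j$ with $i\le j\le\tau(a)$. Call this part the *cell* of $a$ when $i=\tau(a)$.
> 5. Take an $(h,10)$-net of $A$ and call its points *hubs*. In each cell fix one member, and give the cell the hub nearest to that member.
> 6. For $\tau(a)<i<I$, the part of $a$ in $\mathcal Q_i$ is the union of all cells that have $\tau<i$ and the same hub as the cell of $a$.

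The partitions $\mathcal Q_i$ are nested, and so are the $\mathcal P_i$. Moreover $\mathcal P_I=\{V\}$, and $\mathcal P_{i_0}$ consists of singletons. We call a member $C$ of $\mathcal P_i$ a *block* of level $i$ and write $\rho_C=\rho_i$. Copies of one set at different levels count as different blocks.

The rounding is the dependent rounding of Srinivasan [17], also known as pivotal sampling, written from the top down.

> **Algorithm 3: Rounding on the hierarchy**
>
> 1. Extend the family of blocks to a binary tree of sets with root $V$ and singleton leaves. For each set $C$, let $f_C$ be the fractional part of $y(C)$.
> 2. Put $b_V=0$. Going down the tree, split each set $P$ with children $1,2$ as follows.
>    - If $f_1+f_2<1$ and $b_P=0$, put $(b_1,b_2)=(0,0)$.
>    - If $f_1+f_2<1$ and $b_P=1$, choose $(1,0)$ or $(0,1)$ with odds $f_1:f_2$.
>    - If $f_1+f_2\ge1$ and $b_P=1$, put $(b_1,b_2)=(1,1)$.
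>    - If $f_1+f_2\ge1$ and $b_P=0$, choose $(1,0)$ or $(0,1)$ with odds $(1-f_2):(1-f_1)$.
> 3. Return the measure with $Y(C)=\lfloor y(C)\rfloor+b_C$.

The counts add up at every split, and induction gives $\mathbb E\,b_C=f_C$. Thus $|Y|=k$, and every block satisfies
$$Y(C)\ge\lfloor y(C)\rfloor,\qquad \mathbb E\,Y(C)=y(C). \tag{4}$$
Only logarithmically many levels in the aspect ratio are needed, so the running time is polynomial in the input length.

## 4. Theoretical Results

We bound the expected cost of each class separately. The proof has five steps.

1. Show that moving to the sites loses a constant factor.
2. Bound the expected shortage of centers in the blocks. This is the only step that loses a logarithm.
3. Repair the shortages by transfers that have mean zero and are stable under exchanges of centers.
4. Route the transfers and bound their cost by a variance.
5. Combine these bounds.

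**Lemma 4.1.** *Let $S$ be a multiset of at most $k$ data locations and let $\hat S=\sigma(S)$. Then*
$$W(S\to\hat S)^2\le8\,W(S\to y^*)^2,\qquad W(\hat S\to y)^2\le72\,W(S\to y^*)^2.$$

*Proof.* Let $c_x$ be the cost of the point $x\in S$ in an optimal plan from $S$ to $y^*$. The mass of $y^*$ at distance less than $q(x)$ from $x$ is below $\frac12$, so $q(x)^2\le2c_x$. Since $d(x,\sigma x)\le2q(x)$, the first bound follows. For every location $z$,
$$d(\sigma x,\sigma z)\le2d(z,\sigma x)\le2d(x,z)+4q(x).$$
Applying $\sigma$ to both ends of the plan therefore costs at most $8c_x+32q(x)^2\le72c_x$ for each $x$. ∎

Until Theorem 4.10 we assume $|V|\ge2$.

**Lemma 4.2.** *Every part of $\mathcal Q_i$ has $D$-diameter at most $84\rho_i$. For distinct $a,a'\in A$,*
$$\mathbb E\sum_i\rho_i\,\mathbf 1\big[\text{the part of $a$ in $\mathcal Q_i$ omits $a'$ and has fewer than $M$ elements}\big]\lesssim D(a,a')\log\Delta .$$

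*Proof.* We may assume $|A|\ge2$. The function $h$ is 1-Lipschitz, and $\rho_{\tau(a)}<h(a)\le2\rho_{\tau(a)+1}$.

For $i\le\tau(a)$ or $i=I$, the part of $a$ has diameter at most $\rho_i$. In particular, the fixed member $a_0$ of its cell is within $h(a)$ of $a$, and $h(a_0)\le2h(a)$. The hub $b$ of the cell thus satisfies $D(a,b)\le21h(a)$. For $i>\tau(a)$ this is at most $42\rho_i$, which proves the diameter bound.

Next, $h(b)\le22h(a)$. Any $a''\in B(b,h(b))$ has $h(a'')\le2h(b)$, so the fixed member of its cell is within $3h(b)$ of $b$. Other hubs are more than $10h(b)$ from $b$, so this cell also has hub $b$. Hence, once $\rho_i\ge44h(a)$, the part of $a$ contains $B(b,h(b))$ and has at least $M$ elements. Only levels with $\rho_i<44h(a)\lesssim\rho_{\tau(a)}$ contribute to the sum.

If $\tau(a)=\tau(a')$ and $\mathcal Q_i$ separates the two points, then so does some $\Pi_j$ with $\min(i,\tau(a))\le j\le\tau(a)$. The sum is therefore at most a constant times
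$$h(a)\,\mathbf 1[\tau(a)\ne\tau(a')]+\sum_{j:\ \rho_j<h(a)}\rho_j\,\mathbf 1[\Pi_j\text{ separates }a,a'].$$

Write $s=D(a,a')$. If $s\ge h(a)/2$, the first term is at most $2s$. Otherwise it is nonzero only if some $\beta\rho_i$ lies between $h(a)$ and $h(a')$. This forces $\rho_i\in[h(a)/4,3h(a)/2]$, which holds for at most one $i$. For that $i$ the event has probability at most $s/\rho_i\le4s/h(a)$.

In the second term, the levels with $\rho_j<8s$ contribute $O(s)$. By (3), each other level contributes at most
$$16s\,\ln\frac{|B(a,\rho_j)|}{|B(a,\rho_j/8)|}$$
in expectation. All these balls have fewer than $M$ points. As in [10], the sum telescopes, to at most $16s\ln M$. ∎

**Lemma 4.3.** *The following hold for every outcome of the algorithm.*

*(a) Each relay $a$ has a site $o(a)$ with $Y(o(a))\ge1$, $a(o(a))=a$ and $d(a,o(a))\le800r_a$.*

*(b) If a part of $\mathcal Q_i$ has at least $\Delta$ relays, the corresponding block $C$ has $Y(C)\ge\Delta$.*

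*Proof.* Let $a^\circ$ be the nearest other site to $a$. Every other relay is more than $100r_a$ from $a$, so $a(a^\circ)=a$. Also $r_{a^\circ}\le r_a$. By (2), the disjoint pairs $\{a,a^\circ\}$ each have $y$-mass at least 1. Finally, $D(a,a')>10^4r_a^2$ for every other relay $a'$, because every edge at $a$ is that long.

For (a), take the least $i$ with $\rho_i\ge r_a^2$. Since $84\rho_i<10^4r_a^2$, the part of $a$ in $\mathcal Q_i$ is $\{a\}$. The corresponding block is $\{v:a(v)=a,\ r_v^2\le\rho_i\}$. It contains $a$ and $a^\circ$, so it contains a center by (4). Each of its sites is within $100r_v\le800r_a$ of $a$.

For (b), every relay $a$ in the part has $10^4r_a^2<84\rho_i$. So $C$ contains $\{a,a^\circ\}$ for each of them, and $y(C)\ge\Delta$. ∎

For a measure $\mu\le y$ and a fixed hierarchy, define the *shortage*
$$p_C=\mathbb E\big(\mu(C)-Y(C)\big)^+,\qquad \Gamma(\mu)=\sum_C\rho_C\,p_C .$$

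**Lemma 4.4.** *Let $\hat S$ be an integer measure on $V$ of mass at most $\min(k,\Delta)$. Let $\mu$ be the second marginal of an optimal plan $\pi$ from $\hat S$ to $y$. Then, over the random hierarchy,*
$$\mathbb E\,\Gamma(\mu)\lesssim W(\hat S\to y)^2\log\Delta .$$

*Proof.* Put $s=\mu(C)-\lfloor y(C)\rfloor$, so that $s\le f_C$. If $s\le0$ then $p_C=0$. Otherwise $p_C=s(1-f_C)\le\min(s,1-s)$. Since $\hat S(C)$ is an integer, in both cases
$$p_C\le|\mu(C)-\hat S(C)|\le\sum_{u,v}\pi(u,v)\,\mathbf 1[C\text{ contains exactly one of }u,v].$$

Fix $u\ne v$. It suffices to bound the expected sum of $\rho_C$ over the blocks with $p_C>0$ that contain exactly one of them. The levels with $\rho_i<d(u,v)^2$ contribute $O(d(u,v)^2)$.

At the other levels $r_u^2,r_v^2\le\rho_i$. Such a block then corresponds to a part of $\mathcal Q_i$ containing exactly one of $a(u),a(v)$. This part is not all of $A$, and it has fewer than $\Delta$ relays by Lemma 4.3(b). So it has fewer than $M$ relays. Now apply Lemma 4.2 to both orderings of the pair, using
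$$D(a(u),a(v))\le\big(100r_u+d(u,v)+100r_v\big)^2\le201^2d(u,v)^2. \qquad ∎$$

In Lemmas 4.5–4.7 the hierarchy and $\mu\le y$ are fixed, and expectations are over Algorithm 3.

Let $Y'$ be an independent copy of $Y$. Identify each non-root set of the binary tree with the edge above it. The differences $Y(C)-Y'(C)$ lie in $\{-1,0,1\}$, add up at every split, and vanish at the root. So each internal vertex meets zero or two edges on which $Y$ and $Y'$ disagree, and these edges form vertex-disjoint paths between leaves.

For such a *disagreement path* $\gamma$, let $Y^\gamma$ take the values of $Y'$ on $\gamma$ and those of $Y$ elsewhere. Each block lies on at most one path, and each path contains at most two blocks of any level. The next lemma combines the standard exchange argument for Markov random fields with the Efron–Stein inequality.

**Lemma 4.5.** *For every function $F$ with values in a Euclidean space,*
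$$\mathbb E\|F(Y)-\mathbb EF(Y)\|^2\le\tfrac12\,\mathbb E\sum_\gamma\|F(Y)-F(Y^\gamma)\|^2. \tag{5}$$
*For every function $N\ge0$ and every block $C$,*
$$\mathbb E\sum_{\gamma\ni C}\big(N(Y)+N(Y^\gamma)\big)\le2\,\mathbb EN(Y). \tag{6}$$

*Proof.* The probability of an outcome is a product over internal vertices, and each factor depends only on the values on the incident edges. Exchange the values of $Y$ and $Y'$ along one disagreement path. At each vertex of the path this swaps the factor of $Y$ with that of $Y'$, since they agree on any remaining incident edge. So the probability of the pair is unchanged.

Condition on the pair up to such exchanges. Then $Y=Y_\omega$ and $Y'=Y_{-\omega}$, where $\omega$ is a uniform sign vector with one coordinate per path. Flipping the coordinate of $\gamma$ gives $Y^\gamma$, which therefore has the same conditional law as $Y$. This proves (6).

Let $\mathrm{Var}_\omega$ be the conditional variance of $F(Y)$, summed over the coordinates of $F$. The left side of (5) equals $\frac12\mathbb E\|F(Y)-F(Y')\|^2$, which is at most $2\,\mathbb E\,\mathrm{Var}_\omega$. The Efron–Stein inequality on the cube gives
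$$\mathrm{Var}_\omega\le\tfrac14\,\mathbb E_\omega\sum_\gamma\|F(Y)-F(Y^\gamma)\|^2. \qquad ∎$$

We now decide how much mass $X_C$ should enter each block. Simply pushing the excess into blocks with room would produce traffic with a nonzero mean. We cancel the mean by adding transfers in the opposite direction. These may withdraw mass that is not there, which is harmless: in Lemma 4.7 it becomes dummy mass that is routed and then discarded.

**Lemma 4.6.** *There are real functions $X_C=X_C(Y)$, one for each block, with the following properties.*

*(a) The root has $X_V=0$, and the value of each block above level $i_0$ is the sum of the values of its children.*

*(b) $X_C\le Y(C)-\mu(C)$ and $\mathbb EX_C=0$.*

*(c) $\sum_C\rho_C\,\mathbb E|X_C|\lesssim\Gamma(\mu)$.*

*(d) $\mathbb E\sum_\gamma\Big(\sum_C\sqrt{\rho_C}\,|X_C(Y)-X_C(Y^\gamma)|\Big)^2\lesssim\Gamma(\mu)$.*

*Proof.* Let $\kappa_C=Y(C)-\mu(C)$. Then $\mathbb E\kappa_C\ge0$ and $\mathbb E\kappa_C^-=p_C$. The choice $X_V=0$ satisfies (b).

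*Construction.* Suppose $X_P$ satisfies (b), and let sums run over the children $C$ of $P$. Put
$$\xi=X_P+\sum\kappa_C^-,$$
so that $\xi\le\sum\kappa_C^+$. Let $\alpha=\xi^+/\sum\kappa_C^+\in[0,1]$, with $0/0=0$, and define
$$u_C=\alpha\kappa_C^+,\qquad m_C=\mathbb E(u_C-\kappa_C^-).$$
We have $\mathbb E(\kappa_C^+-u_C)=\mathbb E\kappa_C-m_C\ge-m_C$. So there is a constant $\theta_C\in[0,1]$ for which
$$w_C=\theta_C(\kappa_C^+-u_C)$$
has mean $m_C^-$.

Since $\mathbb EX_P=0$, we have $\sum m_C=\mathbb E\xi^+-\mathbb E\xi=\mathbb E\xi^-$. Hence $\zeta=\xi^-+\sum w_C$ has mean $\sum m_C^+$. Choose a fixed probability vector $(\nu_C)$ with $\nu_C\,\mathbb E\zeta=m_C^+$, and set
$$X_C=-\kappa_C^-+u_C+w_C-\nu_C\zeta .$$
Then $\sum X_C=X_P$ and $X_C\le\kappa_C$. Also $\mathbb EX_C=m_C+m_C^--m_C^+=0$. This gives (a) and (b).

*Size.* Put $u_V=w_V=0$. We have $X_P^+\le u_P+w_P$ and $m_C^-\le p_C$, so
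$$\sum\mathbb E(u_C+w_C)\le\mathbb E(u_P+w_P)+2\sum p_C .$$
Let $N_C=\kappa_C^-+u_C+w_C$. Iterating down from the root shows that the sum of $\mathbb EN_C$ over level $i$ is at most three times the sum of $p_C$ over levels $i$ and above. The $\rho_i$ are geometric, so
$$\sum_C\rho_C\,\mathbb EN_C\lesssim\Gamma(\mu). \tag{7}$$
Since $\mathbb E|X_C|=2\,\mathbb EX_C^+\le2\,\mathbb EN_C$, we get (c).

*Stability.* Fix $\gamma$. A tilde denotes a value at $Y^\gamma$, and $\delta z=|z-\tilde z|$. Note that $\delta\kappa_C$ is 1 on $\gamma$ and 0 elsewhere. For a parent $P$ put
$$x=\delta X_P,\qquad s=\sum_{C\in\gamma,\ C\text{ a child of }P}\min(1,N_C+\tilde N_C).$$
Then $\sum\delta\kappa_C^-\le s$ and $\delta\xi\le x+s$.

By symmetry assume $\alpha\le\tilde\alpha$. Then $\alpha\,\delta\kappa_C^+\le\min(1,u_C+\tilde u_C)$, so $\alpha\sum\delta\kappa_C^+\le s$. Also
$$(\tilde\alpha-\alpha)\sum\tilde\kappa_C^+=\tilde\xi^+-\alpha\sum\tilde\kappa_C^+\le\delta\xi+\alpha\sum\delta\kappa_C^+ .$$
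Therefore $\sum\delta u_C\le\delta\xi+2s\le x+3s$.

Off $\gamma$ we have $\delta w_C\le\delta u_C$. On $\gamma$ we have $\delta w_C\le\min(1+\delta u_C,\ w_C+\tilde w_C)$. Hence $\sum\delta w_C\le x+4s$, and so $\delta\zeta\le2x+5s$. Adding the four terms of $X_C$ gives
$$\sum\delta X_C\le4x+13s .$$

Let $x_i$ be the sum of $\delta X_C$ over level $i$. Let $s_i\le2$ be the sum of $\min(1,N_C+\tilde N_C)$ over the blocks of level $i$ on $\gamma$. We have shown that $x_i\le4x_{i+1}+13s_i$, and $x_I=0$. Since $\sqrt{\rho_i}=8^i$,
$$\sum_i8^ix_i\le26\sum_j8^js_j .$$
Moreover,
$$\Big(\sum_j8^js_j\Big)^2\le2\sum_j8^js_j\sum_{i\le j}2\cdot8^i\lesssim\sum_j\rho_js_j .$$
Sum over $\gamma$, take expectations, and apply (6) and (7). This gives (d). ∎

**Lemma 4.7.** $\ \mathbb E\,W(\mu\to Y)^2\lesssim\Gamma(\mu)$.

*Proof.* Write $\Gamma=\Gamma(\mu)$. For an edge $e=aa'$ of the complete graph on $A$, put $d_e=d(a,a')$ and $\ell_e=d_e^2$.

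For each block $C$, fix a relay $a_C=a(v)$ with $v\in C$. If $C$ has parent $P$, let $T_C$ be a shortest path from $a_P$ to $a_C$. Its length $\ell(T_C)$ is $O(\rho_C)$ by Lemma 4.2. Define the expected load of an edge by
$$n_e=\sum_{C:\ e\in T_C}\mathbb E|X_C| .$$
Lemma 4.6(c) gives $\sum_e\ell_en_e\lesssim\Gamma$.

*Light and heavy edges.* Each relay $a$ lists its edges in nonincreasing order of length, and claims the longest prefix of total load at most 1. Let $\lambda_a$ be the length $\ell_e$ of the first edge it does not claim, or 0 if there is none. Then $\lambda_a\le\sum_{e\ni a}\ell_en_e$, so $\sum_a\lambda_a\lesssim\Gamma$.

Call an edge *light* if an endpoint claims it, and let one such endpoint own it. The other edges are *heavy*. A heavy edge $aa'$ has $\ell_{aa'}\le\min(\lambda_a,\lambda_{a'})$.

Apply Lemma 4.8 below to the heavy edges. It gives a subgraph $H$ in which each edge is owned by an endpoint and each relay owns at most five edges. In particular $\sum_{e\in H}\ell_e\lesssim\Gamma$.

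*The flow between relays.* Let $f^C$ be the unit electrical flow from $a_P$ to $a_C$ in the network formed by $H$ and the light edges of $T_C$. In that network, the endpoints of each $e\in T_C$ are at effective resistance at most $\ell_e$. By the triangle inequality, $f^C$ has energy at most $\ell(T_C)$. None of these choices depends on $Y$. Put
$$g=\sum_CX_Cf^C,\qquad L_a=\sum_C|X_C|\sum_{\substack{e\in T_C\text{ light}\\ \text{owned by }a}}d_e .$$
Since $|f_e^C|\le1$, the quantity $L_a$ bounds the sum of $d_e|g_e|$ over the light edges owned by $a$.

Consider the vector
$$F(Y)=\big((d_eg_e)_{e\in H},\ (L_a)_{a\in A}\big).$$
We have $\mathbb Eg_e=0$ by Lemma 4.6(b). The light edges owned by $a$ have total load at most 1, so by Cauchy–Schwarz $(\mathbb EL_a)^2$ is at most the sum of $\ell_en_e$ over them. Thus $\|\mathbb EF\|^2\lesssim\Gamma$.

A path has at most two edges at any vertex. The triangle inequality for the Euclidean norm therefore gives
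$$\|F(Y)-F(Y^\gamma)\|\le\sum_C\sqrt{3\,\ell(T_C)}\;|X_C(Y)-X_C(Y^\gamma)| .$$
By (5) and Lemma 4.6(d), the variance of $F$ is $O(\Gamma)$. Hence $\mathbb E\|F\|^2\lesssim\Gamma$.

On light edges $\mathbb E|g_e|\le n_e$, and on $H$ we use $|g_e|\le1+g_e^2$. Recalling that a relay owns at most five edges of $H$, we conclude that
$$\mathbb E\Big[\sum_ed_e^2|g_e|+\sum_a\Big(\sum_{e\text{ owned by }a}d_e|g_e|\Big)^2\Big]\lesssim\Gamma. \tag{8}$$

*The flow between sites.* Write $X_v$ for the value of the bottom block $\{v\}$. By Lemma 4.6(a), the net inflow of $g$ at $a$ is $\sum_{v:\,a(v)=a}X_v$.

Move each relay $a$ to the site $o(a)$ of Lemma 4.3. These sites are distinct. Since $d(a,a')>100\max(r_a,r_{a'})$, each $d_e$ grows by a factor of at most 17.

Attach every other site $v$ to $o(a(v))$ by a pendant edge, and send $X_v$ along it toward $v$. Both $d(v,a(v))$ and $r_{a(v)}$ are at most $100r_v$, so this edge spans distance $O(r_v)$. The set $\{v\}$ is a block, with value $X_v$, at a level where $\rho_i\ge r_v^2/64$. By Lemma 4.6(c), the pendant edges add $O(\Gamma)$ to the expectation of the first sum in (8).

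The resulting flow has net inflow $X_v$ at every site. It therefore carries $Z$ to $Y$, where $Z(v)=Y(v)-X_v$. Lemma 4.6(b) gives $Z\ge\mu$. By Lemma 4.9 below and (8),
$$\mathbb E\,W(\mu\to Y)^2\le\mathbb E\,W(Z\to Y)^2\lesssim\Gamma. \qquad ∎$$

Two technical lemmas remain. The first is the greedy spanner construction of Althöfer et al. [2], with effective resistance in place of distance.

**Lemma 4.8.** *Every graph with resistances $\ell_e>0$ has a subgraph $H$ such that $R_H(u,v)\le\ell_{uv}$ for each edge $uv$ of the graph. Moreover, each edge of $H$ can be assigned to an endpoint so that no vertex receives more than five.*

*Proof.* Scan the edges in nondecreasing order of resistance. Add $uv$ if the current $R_H(u,v)$ exceeds $\ell_{uv}$. The first claim follows by monotonicity.

Fix a set $U$ of $n$ vertices that spans $m\ge n$ edges of $H$. Follow the growth of $H[U]$, giving its edges unit resistance. When $uv$ is added, all earlier edges have true resistance at most $\ell_{uv}$. So the unit-resistance value of $R_{H[U]}(u,v)$ is at least $R_H(u,v)/\ell_{uv}>1$.

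An edge added inside a component thus more than doubles the number of maximal spanning forests. An edge joining two components leaves this number unchanged, and there are fewer than $n$ such edges. A maximal forest has a fixed number of edges, less than $n$, so
$$2^{m-n}\le(em/n)^n .$$
This forces $m<5n$. Hall's theorem now gives the assignment. ∎

The second is a discrete counterpart of the comparison between quadratic transport cost and flow energy; see Peyre [16] for the continuous setting.

**Lemma 4.9.** *Let $G$ be a flow carrying a measure $Z$ to a measure $Y$, on a graph whose vertices are distinct points of the metric space. Suppose that each edge either is owned by an endpoint $v$ with $Y(v)\ge1$, or is unowned and has an endpoint of degree one. Let $d_e$ be the distance spanned by $e$, and put $\Lambda_v=\sum_{e\text{ owned by }v}d_e|G_e|$. Then*
$$W(Z\to Y)^2\le18\,\mathcal E,\qquad\text{where}\quad \mathcal E=\sum_ed_e^2|G_e|+\sum_v\Lambda_v^2 .$$

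*Proof.* Delete the edges that carry no flow. For $j\ge0$ let $Z_j=Z+2^{-j}(Y-Z)$ and $c=2^{-j-1}$. The flow $cG$ carries $Z_{j+1}$ to $Z_j$, and both measures are at least $c$ at every owner. Decompose $cG$ into simple paths from $(Z_{j+1}-Z_j)^+$ to $(Z_{j+1}-Z_j)^-$, discarding cycles.

For an edge owned by $v$, put $\eta_e=\min(1,d_e/\Lambda_v)$. For an unowned edge put $\eta_e=1$. Such an edge can only be first or last on a path.

On each path, and independently for each owned edge $e$, cut the path at the owner of $e$ with probability $\eta_e$. The expected mass cut at $v$ is at most $\sum_e\eta_e\,c|G_e|\le c$, where the sum is over the edges that $v$ owns. This much mass is available at $v$ in both measures. So sending each piece directly from its start to its end, and leaving all other mass in place, gives in expectation a plan from $Z_{j+1}$ to $Z_j$.

Number the edges of one path in order. Edges $i<l$ lie in the same piece with probability at most $Q_{il}=\prod_{i<t<l}(1-\eta_t)$. We have
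$$\sum_{l>i}\eta_lQ_{il}\le1,\qquad \sum_{i<l}\eta_iQ_{il}\le1,\qquad 2d_id_l\le d_i^2\frac{\eta_l}{\eta_i}+d_l^2\frac{\eta_i}{\eta_l}.$$
The expected sum of the squared lengths of the pieces is therefore at most
$$\sum_id_i^2+2\sum_{i<l}d_id_lQ_{il}\le3\sum_i\frac{d_i^2}{\eta_i}.$$
Summing over the paths gives
$$W(Z_{j+1}\to Z_j)^2\le3c\sum_e\frac{d_e^2|G_e|}{\eta_e}\le3c\,\mathcal E .$$
Since $Z_0=Y$ and $Z_j\to Z$, the triangle inequality yields
$$W(Z\to Y)\le\sqrt{3\mathcal E}\,\sum_{j\ge1}2^{-j/2}\le\sqrt{18\,\mathcal E}. \qquad ∎$$

**Theorem 4.10.** *Let $y^*$ be any measure of integer mass $k\ge1$ on a finite metric space. Steps 2–6 of Algorithm 1, run on that space, produce a random integer measure $Y$ of mass $k$ with the following property. For every multiset $S$ of at most $\min(k,\Delta)$ points,*
$$\mathbb E\,W(S\to Y)^2\lesssim W(S\to y^*)^2\log\Delta .$$

*Proof.* If $|V|=1$, this follows from Lemma 4.1. Otherwise take $\hat S$ as in Lemma 4.1 and $\mu$ as in Lemma 4.4. Then
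$$W(S\to Y)\le W(S\to\hat S)+W(\hat S\to\mu)+W(\mu\to Y).$$
The middle term equals $W(\hat S\to y)$, so Lemma 4.1 bounds the first two terms. Lemmas 4.7 and 4.4 give
$$\mathbb E\,W(\mu\to Y)^2\lesssim\mathbb E\,\Gamma(\mu)\lesssim W(\hat S\to y)^2\log\Delta ,$$
and Lemma 4.1 bounds this as well. ∎

**Theorem 4.11.** *In every metric space, Algorithm 1 runs in polynomial time and returns $k$ centers with a labeling that is injective on every color class. Its expected cost is*
$$O(\log\Delta)\cdot\mathrm{OPT}.$$
*In particular, for $k\ge2$ it is an $O(\log k)$ approximation on every instance.*

*Proof.* Take any feasible solution. Replace the center of each nonempty cluster by the nearest point of that cluster, and move unused centers to arbitrary data points. No point's distance to its center more than doubles. The new centers are feasible in step 1, so
$$\sum_tW(S_t\to y^*)^2\le4\,\mathrm{OPT}.$$
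Now sum Theorem 4.10 over the classes. For the last claim take $\Delta=k$. ∎

The rounding never looks at the colors, and Theorem 4.10 holds for each class separately. The same guarantee therefore applies when the classes carry arbitrary nonnegative weights.

## 5. Conclusions

Chromatic k-means has a polynomial-time approximation whose ratio is logarithmic in the size of the largest class. The algorithm needs no extra centers and no assumption on dimension, separation or cluster sizes. The constant in the ratio is large, and we have not tried to optimize it.

We do not obtain a ratio independent of $\Delta$, and we know of no lower bound that rules one out. The logarithm enters only through the hierarchy in Lemma 4.2. The passage from linear to squared costs in Lemmas 4.5–4.9 loses only a constant factor.

## References

1. I. Abraham, Y. Bartal, O. Neiman. Local embeddings of metric spaces. STOC, 2007.
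2. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
3. D. Arthur, S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA, 2007.
4. S. Bandyapadhyay, F. V. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. arXiv:2007.10137.
5. A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained k-means problem. arXiv:1504.02564.
6. G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
7. M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the k-median problem. *J. Comput. Syst. Sci.*, 2002.
8. H. Ding, J. Xu. Chromatic clustering in high dimensional space. arXiv:1204.6699.
9. H. Ding, J. Xu. A unified framework for clustering constrained data without locality property. arXiv:1810.01049.
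10. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
11. L. Guo et al. Near-optimal algorithms for constrained k-center clustering with instance-level background knowledge. arXiv:2401.12533.
12. M. Hajiaghayi, W. Hu, J. Li, S. Li, B. Saha. A constant factor approximation algorithm for fault-tolerant k-median. SODA, 2014.
13. J.-H. Lin, J. S. Vitter. ε-approximations with minimum packing constraint violation. STOC, 1992.
14. R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
15. M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
16. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 2018.
17. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS, 2001.
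18. K. Wagstaff, C. Cardie, S. Rogers, S. Schrödl. Constrained k-means clustering with background knowledge. ICML, 2001.
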